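\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{A short proof of the parametric rate for deconvolution\\ in unlinked linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an unlinked linear model, a sample of covariates and a sample of noisy responses are given without any pairing. Balabdaoui, Di Noia and Durot proved by empirical process methods that the law of the linear predictor can then be estimated at the rate $n^{-1/2}$ in the Wasserstein distance of order 1. We give a short proof of their theorem. A single deterministic compactness lemma shows that, under their eigenvalue condition, only finitely many regression vectors fit the model, and that the error of the deconvolution least squares estimator is controlled by finitely many univariate Kolmogorov--Smirnov statistics. No entropy bound, peeling argument or uniform convergence of the criterion is involved. The proof also needs less smoothness of the noise, fewer moments of the covariate, and no density for the linear predictor.
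\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
Recovering the law of $Z$ from observations of $Z+\epsilon$ is in general hard: for Gaussian noise, the optimal rates are logarithmic \citep{CH88,Fan91}. The situation changes when $Z=\beta_0^\top X$ and a sample of $X$ is available, even if it cannot be linked to the responses. For this model, \citet{AB24} introduced the deconvolution least squares estimator (DLSE) $\widehat\beta_n$ and proved its asymptotic normality when $\beta_0$ is identifiable. Identifiability often fails, however; see \citet{BSS25}. The main result of \citet[Theorem 2]{BDD26} allows for this. It states that $\widehat\beta_n$ approaches the set of admissible regression vectors at the rate $n^{-1/2}$, and that the empirical law of the fitted values estimates the law of $Z$ at the same rate in the Wasserstein distance.

Their proof, the only one we know of, treats the DLSE as an M-estimator. Consistency comes from uniform convergence of the criterion. The rate of $\widehat\beta_n$ comes from a second-order expansion of the population criterion, maximal inequalities over convex hulls of VC classes, and a peeling theorem for sets of minimizers. Several of these steps build on long arguments in \citet{AB24}. Finally, bracketing entropy is used to bound an empirical Wasserstein distance uniformly over the admissible vectors.

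Two observations let us dispense with all of these steps. First, the eigenvalue condition of the theorem forces the set of admissible vectors to be \emph{finite}, so uniformity over this set costs only a union bound. Second, the criterion is a squared distance, and the parameter can be recovered from the fitted distribution function with a Lipschitz bound that \emph{survives small perturbations of the laws of the covariate and the response}. This deterministic bound applies directly to the empirical laws. Sampling error then has to be bounded only at the admissible vectors, and never in a neighbourhood of them. Both observations follow from Lemma \ref{lem: seq} below.

The ingredients have classical sources. Our use of the triangle inequality is that of minimum distance estimation \citep{Wol57,Pol80,Mil84}. Combining an inverse bound with the Dvoretzky--Kiefer--Wolfowitz inequality is standard for finite mixtures \citep{Chen95,HK18}, where such bounds are also proved by normalizing along a subsequence and applying Fatou's lemma \citep{Ngu13}. The monotonicity argument in Step 1 of Lemma \ref{lem: seq} is the usual comparison of the Cram\'er--von Mises and Kolmogorov distances \citep{CB68}, and the principle that nonsingularity gives local identifiability is well known \citep{Rot71}. The decomposition of the Wasserstein error is taken from \citet{BDD26}. Our contribution is to reduce their theorem to these elementary tools.

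\subsection{The setting}
Let $X\in\RR^d$ be independent of a real random variable $\epsilon$ with known law, and let
\begin{align*}
Y=\beta_0^\top X+\epsilon
\end{align*}
for an unknown $\beta_0\in\RR^d$. The data are i.i.d.\ copies $X_1,\dots,X_n$ of $X$ and i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y$. The dependence between the two samples is arbitrary. The target is the law $\mu_0$ of $\beta_0^\top X$. Put
\begin{align*}
\cB:=\{\beta\in\RR^d:\ \beta^\top X+\epsilon\overset{d}{=}Y\},\qquad
\cB_0:=\{\beta\in\RR^d:\ \beta^\top X\sim\mu_0\},
\end{align*}
so that $\beta_0\in\cB_0\subseteq\cB$. The identifiability condition for $\mu_0$ in \citet[equation (2)]{BDD26} says exactly that
\begin{align}\label{eq: ident}
\cB=\cB_0.
\end{align}
It holds, for instance, if the characteristic function of $\epsilon$ has no zeros.

\subsection{Notation}
We write $F^Y$, $F^\epsilon$ and $F_0$ for the distribution functions of $Y$, $\epsilon$ and $\mu_0$, and $\PP^X$ for the law of $X$. The empirical versions of $F^Y$ and $\PP^X$ are $F_n^Y$ and $\PP_n^X$. For $\beta\in\RR^d$, $F_\beta$ is the distribution function of $\beta^\top X$, while $\mu_\beta^*$ and $F_\beta^*$ are the empirical law and empirical distribution function of $\beta^\top X_1,\dots,\beta^\top X_n$. The Euclidean distance from $\beta$ to $\cB$ is $d(\beta,\cB)$. For laws with a finite first moment, $W_1(P,P')$ is the infimum of $\EE\|\xi-\xi'\|$ over couplings $\xi\sim P$, $\xi'\sim P'$. On $\RR$, it equals the $L^1$ distance between the distribution functions.

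For a law $P$ on $\RR^d$ and a distribution function $H$ on $\RR$, let
\begin{align*}
G_{P,\beta}(y):=\int F^\epsilon(y-\beta^\top x)\,dP(x),\qquad \|g\|_H:=\Big(\int g^2\,dH\Big)^{1/2}.
\end{align*}
Thus $G_{P,\beta}$ is the distribution function of $\beta^\top\xi+\epsilon$ when $\xi\sim P$ is independent of $\epsilon$. For $P=\PP_n^X$ and $H=F_n^Y$ we abbreviate these to $G_{n,\beta}$ and $\|\cdot\|_n$. A DLSE is any minimizer $\widehat\beta_n$ over $\RR^d$ of
\begin{align*}
\DD_n(\beta):=\|F_n^Y-G_{n,\beta}\|_n^2,
\end{align*}
with $\widehat\beta_n:=0$ if there is none. The estimator of $\mu_0$ is $\mu^*_{\widehat\beta_n}$. If the choice of minimizer is not measurable, probabilities are outer probabilities.

\subsection{Organization of the paper}
Section \ref{sec: main} states the theorem and compares it with that of \citet{BDD26}, whose arXiv version we refer to throughout. Section \ref{sec: proofs} contains the proofs. It uses no result from that paper or from \citet{AB24}.

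\section{Main results}\label{sec: main}
\subsection{The parametric rate}
When $\epsilon$ has a bounded density $f^\epsilon$ and $\EE\|X\|<\infty$, let $\lambda(\beta)$ be the smallest eigenvalue of
\begin{align*}
U(\beta):=\int \EE\big[Xf^\epsilon(y-\beta^\top X)\big]\,\EE\big[Xf^\epsilon(y-\beta^\top X)\big]^\top dF^Y(y).
\end{align*}

\begin{theorem}\label{theo: main}
Let $\epsilon$ have a bounded continuous density, let $\EE\|X\|<\infty$, and let $\lambda(b)>0$ for every $b\in\cB$. Then $\cB$ is finite, so that $\lambda_0:=\min_{b\in\cB}\lambda(b)>0$, and $\DD_n$ has a minimizer with probability tending to one. Every choice of DLSE has the following properties.
\begin{enumerate}
\item $d(\widehat\beta_n,\cB)=O_\PP(n^{-1/2})$. More precisely, for all $t>0$,
\begin{align*}
\limsup_{n\to\infty}\PP\Big(\sqrt{n\lambda_0}\,d(\widehat\beta_n,\cB)>t\Big)\le 2(|\cB|+1)e^{-t^2/32}.
\end{align*}
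\item If \eqref{eq: ident} holds and $J(\mu_0):=\int_\RR\sqrt{F_0(t)(1-F_0(t))}\,dt<\infty$, then
\begin{align*}
W_1(\mu^*_{\widehat\beta_n},\mu_0)=O_\PP(n^{-1/2}).
\end{align*}
\end{enumerate}
\end{theorem}

These are the two claims of Theorem 2 in \citet{BDD26}, under weaker hypotheses; the distinction between $\cB$ and $\cB_0$ in the first claim is discussed in Section \ref{sec: ident}. That theorem also requires a bounded continuous second derivative of $F^\epsilon$, a finite second moment of $X$, and $\PP(\alpha^\top X=0)=0$ for all $\alpha\ne0$. Its second claim further requires a bounded density for $\mu_0$ and $\EE\|X\|^p<\infty$ for some $p>2$. The last condition implies $J(\mu_0)<\infty$, because Markov's inequality gives
\begin{align*}
F_0(t)(1-F_0(t))\le\min\big\{1,\ \|\beta_0\|^p\,\EE\|X\|^p\,|t|^{-p}\big\}.
\end{align*}
In particular, Theorem \ref{theo: main} admits Laplace noise and discrete covariates, both of which were excluded before.

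\subsection{The role of identifiability}\label{sec: ident}
Finiteness of $\cB$ is called weak identifiability by \citet{BSS25}. Here it is a consequence of the eigenvalue condition and not an extra assumption. It also shows the limits of that condition. For a standard Gaussian $X$ with $d\ge2$ and $\beta_0\neq0$, the set $\cB=\cB_0$ is a sphere, so neither Theorem \ref{theo: main} nor the original theorem applies.

\citet{BDD26} describe their target set in words as the set of vectors for which the model holds, which is $\cB$, and identify it with $\cB_0$. Condition \eqref{eq: ident} is listed only for their second claim, but their consistency argument, on which the first claim rests, invokes it as well. Theorem \ref{theo: main} gives the first claim for $\cB$ without \eqref{eq: ident}, and hence for $\cB_0$ with \eqref{eq: ident}. The remaining reading, for $\cB_0$ without \eqref{eq: ident}, is false.

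\begin{proposition}\label{prop: example}
For $d=1$, there are laws of $X$ and $\epsilon$ with the following properties. The function $F^\epsilon$ is smooth with bounded first and second derivatives, and $X$ has a density and a finite second moment. For each $\beta_0\in\{-1,1\}$ one has $\cB_0=\{\beta_0\}$ and $\lambda(\beta_0)>0$. Yet, if the two samples are independent, no estimator is consistent for both values of $\beta_0$.
\end{proposition}

This proposition plays no part in the proof of Theorem \ref{theo: main}.

\section{Proofs}\label{sec: proofs}
\subsection{Preparatory lemmas}
We use three textbook facts.
\begin{itemize}
\item[(F1)] The empirical distribution function $\widehat F_n$ of $n$ i.i.d.\ observations from any distribution function $F$ satisfies the Dvoretzky--Kiefer--Wolfowitz inequality $\PP(\sqrt n\|\widehat F_n-F\|_\infty>t)\le2e^{-2t^2}$ \citep{Mas90}.
\item[(F2)] Convergence in $W_1$ is equivalent to weak convergence together with convergence of the first absolute moments \citep[Theorem 6.9]{Vil09}. By the law of large numbers, $\EE\|X\|<\infty$ therefore implies $W_1(\PP_n^X,\PP^X)=o_\PP(1)$.
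\item[(F3)] If $P_k\to P$ weakly, there are $\xi_k\sim P_k$ and $\xi\sim P$ with $\xi_k\to\xi$ almost surely (Skorokhod's representation; \citealp[Theorem 11.7.2]{Dud02}). If $W_1(P_k,P)\to0$, then also $\xi_k\to\xi$ in $L^1$, by (F2) and Scheff\'e's lemma.
\end{itemize}

For a law $P$ on $\RR^d$ with a finite first moment, a distribution function $H$ and a vector $\beta$, set
\begin{align*}
\rho(P,H,\beta):=W_1(P,\PP^X)+\|H-F^Y\|_\infty+\|G_{P,\beta}-F^Y\|_H.
\end{align*}
The next two lemmas are deterministic, and both assume the hypotheses in the first sentence of Theorem \ref{theo: main}. They are proved in Section \ref{sec: lemmas}.

\begin{lemma}\label{lem: seq}
If $\rho(P_k,H_k,\beta_k)\to0$, then there is $b\in\cB$ such that, for infinitely many $k$,
\begin{align*}
\sqrt{\lambda(b)}\,\|\beta_k-b\|\le2\,\|G_{P_k,\beta_k}-G_{P_k,b}\|_{H_k}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem: inverse}
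The set $\cB$ is finite, and there is $\delta>0$ such that $\rho(P,H,\beta)\le\delta$ implies
\begin{align}\label{eq: inverse}
\sqrt{\lambda_0}\,d(\beta,\cB)\le2\max_{b\in\cB}\|G_{P,\beta}-G_{P,b}\|_H.
\end{align}
\end{lemma}

\subsection{Proof of Theorem \ref{theo: main}}
By Lemma \ref{lem: inverse}, $\cB$ is finite. Define
\begin{align*}
\Delta_n:=\|F_n^Y-F^Y\|_\infty+\max_{b\in\cB}\|F_b^*-F_b\|_\infty.
\end{align*}
Whatever the dependence between the samples, (F1) and a union bound give
\begin{align}\label{eq: tail}
\PP(4\sqrt n\,\Delta_n>t)\le2(|\cB|+1)e^{-t^2/32}.
\end{align}
For $b\in\cB$ we have $G_{n,b}(y)-F^Y(y)=\int(F_b^*-F_b)(y-e)\,dF^\epsilon(e)$, so $\|F_n^Y-G_{n,b}\|_\infty\le\Delta_n$. Hence the sublevel set
\begin{align*}
S_n:=\{\beta\in\RR^d:\ \DD_n(\beta)\le\Delta_n^2\}
\end{align*}
contains $\cB$. For $\beta\in S_n$ and $b\in\cB$, the triangle inequality through $F_n^Y$ yields
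\begin{align}\label{eq: basic}
\|G_{n,\beta}-F^Y\|_n\le2\Delta_n\qquad\text{and}\qquad\|G_{n,\beta}-G_{n,b}\|_n\le2\Delta_n.
\end{align}

Now work on the event $\{W_1(\PP_n^X,\PP^X)+3\Delta_n\le\delta\}$, whose probability tends to one by (F2) and \eqref{eq: tail}. The first bound in \eqref{eq: basic} gives $\rho(\PP_n^X,F_n^Y,\beta)\le\delta$ for all $\beta\in S_n$. Lemma \ref{lem: inverse} and the second bound then give
\begin{align}\label{eq: key}
\sqrt{\lambda_0}\,d(\beta,\cB)\le4\Delta_n\qquad\text{for all }\beta\in S_n.
\end{align}
Thus $S_n$ is a nonempty bounded sublevel set of the continuous function $\DD_n$. Minimizers therefore exist, and they all lie in $S_n$. The first claim follows from \eqref{eq: key} and \eqref{eq: tail}.

For the second claim, let $b$ be a point of $\cB$ nearest to $\widehat\beta_n$. Coupling $\widehat\beta_n^\top X_i$ with $b^\top X_i$ and using the triangle inequality, we get
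\begin{align*}
W_1(\mu^*_{\widehat\beta_n},\mu_0)\le d(\widehat\beta_n,\cB)\,\frac1n\sum_{i=1}^n\|X_i\|+\sum_{b'\in\cB}W_1(\mu_{b'}^*,\mu_0).
\end{align*}
The first term is $O_\PP(n^{-1/2})$ by the first claim. By \eqref{eq: ident}, for each $b'\in\cB$ the variable $F_{b'}^*(t)$ has mean $F_0(t)$ and variance $F_0(t)(1-F_0(t))/n$. So, as in \citet[Theorem 3.2]{BL19},
\begin{align*}
\EE\,W_1(\mu_{b'}^*,\mu_0)=\int_\RR\EE|F_{b'}^*(t)-F_0(t)|\,dt\le\frac{J(\mu_0)}{\sqrt n}.
\end{align*}
Since $\cB$ is finite, the second term is $O_\PP(n^{-1/2})$ as well. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop: example}}
We use the classical device of distinct characteristic functions that agree on an interval \citep[Chapter XV]{Fel71}. Let $\epsilon$ have the density $g(x)=c\,(\sin x/x)^4$, where $c$ is a normalizing constant. This function is smooth and even, and $g$ and $g'$ are bounded. Since $\sin x/x$ is the characteristic function of the uniform law on $[-1,1]$, Fourier inversion shows that the characteristic function $\kappa$ of $\epsilon$ vanishes for $|t|\ge4$.

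Let $X$ have the density $g(x)(1+\sin8x)$. Then $0<\EE X^2<\infty$ and $X$ is not symmetric, so $\cB_0=\{\beta_0\}$ for $\beta_0=\pm1$. The characteristic function of $\pm X$ is
\begin{align*}
\kappa(t)\pm\frac{\kappa(t+8)-\kappa(t-8)}{2i},
\end{align*}
which equals $\kappa(t)$ for $|t|\le4$. Hence, for both values of $\beta_0$, $Y$ has the characteristic function $\kappa^2$ and the everywhere positive density $g*g$. By Fubini's theorem, $h(y):=\EE[Xg(y-\beta_0X)]$ satisfies $\int yh(y)\,dy=\beta_0\EE X^2\ne0$, and so $\lambda(\beta_0)=\int h^2\,dF^Y>0$. Finally, with independent samples the data have the same law for $\beta_0=1$ and $\beta_0=-1$, and an estimator cannot converge in probability to both values. \hfill$\Box$

\subsection{Proof of the lemmas}\label{sec: lemmas}
\subsubsection{Proof of Lemma \ref{lem: seq}}
Write $G_k:=G_{P_k,\beta_k}$. By (F3), take $\xi_k\sim P_k$ and $\xi\sim\PP^X$, jointly independent of $\epsilon$, with $\xi_k\to\xi$ almost surely and in $L^1$.

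\medskip
\noindent\emph{Step 1: $\beta_k^\top\xi_k+\epsilon$ converges in law to $Y$.}
Suppose that $G_k(y)\ge F^Y(y)+2a$ along a subsequence, for some $y\in\RR$ and $a>0$. As $F^Y$ is continuous and $F^Y(y)+a<1$, there is $y'>y$ with $F^Y(y')=F^Y(y)+a$. By monotonicity, $G_k-F^Y\ge a$ on $(y,y']$, whence
\begin{align*}
\|G_k-F^Y\|_{H_k}^2\ge a^2\big(H_k(y')-H_k(y)\big)\longrightarrow a^3
\end{align*}
along that subsequence. This contradicts $\rho(P_k,H_k,\beta_k)\to0$. The case $G_k(y)\le F^Y(y)-2a$ is excluded in the same way, using the interval $(y',y]$ with $F^Y(y')=F^Y(y)-a$. So $G_k\to F^Y$ pointwise.

\medskip
\noindent\emph{Step 2: a subsequence of $(\beta_k)$ converges to a point of $\cB$.}
If $(\beta_k)$ is unbounded, then along a subsequence $\|\beta_k\|\to\infty$ and $\beta_k/\|\beta_k\|$ tends to a unit vector $v$. Along it, $(\beta_k^\top\xi_k+\epsilon)/\|\beta_k\|$ tends to $v^\top\xi$ almost surely, and to $0$ in probability by Step 1. Thus $v^\top X=0$ almost surely. This gives $v^\top U(\beta_0)v=0$, contrary to $\lambda(\beta_0)>0$. Hence $(\beta_k)$ is bounded, and we may assume that $\beta_k\to b$. Then $\beta_k^\top\xi_k+\epsilon\to b^\top\xi+\epsilon$ almost surely, so $b\in\cB$ by Step 1.

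\medskip
\noindent\emph{Step 3: the inequality.}
If $\beta_k=b$ for infinitely many $k$, we are done. Otherwise, passing to a further subsequence, $u_k:=(\beta_k-b)/\|\beta_k-b\|$ tends to a unit vector $u$. By the fundamental theorem of calculus,
\begin{align*}
q_k(y):=\frac{G_{P_k,b}(y)-G_k(y)}{\|\beta_k-b\|}
=\EE\Big[u_k^\top\xi_k\int_0^1f^\epsilon\big(y-b^\top\xi_k-s(\beta_k-b)^\top\xi_k\big)\,ds\Big].
\end{align*}
Evaluate this at points $y_k\to y$. The factor $u_k^\top\xi_k$ tends to $u^\top\xi$ in $L^1$. The integral is bounded by $\|f^\epsilon\|_\infty$ and, by continuity of $f^\epsilon$, tends almost surely to $f^\epsilon(y-b^\top\xi)$. By dominated convergence,
\begin{align*}
q_k(y_k)\longrightarrow q(y):=\EE\big[u^\top Xf^\epsilon(y-b^\top X)\big]\qquad\text{whenever }y_k\to y.
\end{align*}
By (F3), take $\eta_k\sim H_k$ and $\eta\sim F^Y$ with $\eta_k\to\eta$ almost surely. Then $q_k(\eta_k)\to q(\eta)$ almost surely, and Fatou's lemma gives
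\begin{align*}
\liminf_{k\to\infty}\|q_k\|_{H_k}^2=\liminf_{k\to\infty}\EE\,q_k(\eta_k)^2\ge\EE\,q(\eta)^2=u^\top U(b)u\ge\lambda(b)>0.
\end{align*}
So $2\|q_k\|_{H_k}\ge\sqrt{\lambda(b)}$ for all large $k$ in the subsequence, as required. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem: inverse}}
Suppose that $\cB$ contains a sequence of distinct points $\beta_k$. Since $G_{\PP^X,\beta}=F^Y$ for all $\beta\in\cB$, Lemma \ref{lem: seq} applies with $P_k=\PP^X$ and $H_k=F^Y$, and the right-hand side of its inequality is zero. Then $\beta_k=b$ for infinitely many $k$, a contradiction. So $\cB$ is finite.

If no $\delta$ had the stated property, there would be triples $(P_k,H_k,\beta_k)$ with $\rho(P_k,H_k,\beta_k)\le1/k$ that all violate \eqref{eq: inverse}. This contradicts Lemma \ref{lem: seq}, because $\sqrt{\lambda_0}\,d(\beta_k,\cB)\le\sqrt{\lambda(b)}\,\|\beta_k-b\|$ for every $b\in\cB$. \hfill$\Box$

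\begin{thebibliography}{99}

\bibitem[Azadkia and Balabdaoui(2024)]{AB24}
Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25(197):1--55.

\bibitem[Balabdaoui et~al.(2026)]{BDD26}
Balabdaoui, F., Di Noia, A., and Durot, C. (2026). Deconvolution in unlinked linear models. \emph{J. Mach. Learn. Res.}, 27(101):1--39. arXiv:2512.19929.

\bibitem[Balabdaoui et~al.(2025)]{BSS25}
Balabdaoui, F., Slawski, M., and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

\bibitem[Bobkov and Ledoux(2019)]{BL19}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261(1259).

\bibitem[Carroll and Hall(1988)]{CH88}
Carroll, R.~J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83:1184--1186.

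\bibitem[Chen(1995)]{Chen95}
Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23:221--233.

\bibitem[Choi and Bulgren(1968)]{CB68}
Choi, K. and Bulgren, W.~G. (1968). An estimation procedure for mixtures of distributions. \emph{J. Roy. Statist. Soc. Ser. B}, 30:444--460.

\bibitem[Dudley(2002)]{Dud02}
Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Fan(1991)]{Fan91}
Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272.

\bibitem[Feller(1971)]{Fel71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Wiley, second edition.

\bibitem[Heinrich and Kahn(2018)]{HK18}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870.

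\bibitem[Massart(1990)]{Mas90}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.

\bibitem[Millar(1984)]{Mil84}
Millar, P.~W. (1984). A general approach to the optimality of minimum distance estimators. \emph{Trans. Amer. Math. Soc.}, 286:377--418.

\bibitem[Nguyen(2013)]{Ngu13}
Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.}, 41:370--400.

\bibitem[Pollard(1980)]{Pol80}
Pollard, D. (1980). The minimum distance method of testing. \emph{Metrika}, 27:43--70.

\bibitem[Rothenberg(1971)]{Rot71}
Rothenberg, T.~J. (1971). Identification in parametric models. \emph{Econometrica}, 39:577--591.

\bibitem[Villani(2009)]{Vil09}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Wolfowitz(1957)]{Wol57}
Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.}, 28:75--88.

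\end{thebibliography}
\end{document}
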